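# A short derivation of the mean squared error of the least squares variance estimator for equally spaced designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Wang (2005) estimated the error variance in nonparametric regression from the squared differences at the first $m$ lags, and expanded the mean squared error of their estimator to second order. We give a short, self-contained proof of their theorem under its original conditions: $n$ equally spaced design points, independent and identically distributed errors with a finite fourth moment, a mean function with a bounded second derivative, $m\to\infty$ and $m/n\to0$. An exact identity splits off the leading term of the variance and leaves two nonnegative terms, which can be evaluated by first-order Riemann sums. No matrix traces or second-order expansions of the weights are needed. The argument also gives a rate for the remainder, and shows that the variance expansion needs only a Lipschitz mean function.

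*Some key words:* Bandwidth; Difference-based estimator; Hoeffding decomposition; Least squares; Nonparametric regression; Residual variance.

## 1. Introduction

Suppose that observations follow the model

$$y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

with fixed design points $x_i$ and an unknown function $g$. The errors are independent copies of a random variable $\epsilon$ with $E\epsilon=0$, $E\epsilon^2=\sigma^2$ and $E\epsilon^4<\infty$. Write $g_i=g(x_i)$ and $v=\mathrm{var}(\epsilon^2)$. If $g$ were known, we could estimate $\sigma^2$ by $n^{-1}\sum_i\epsilon_i^2$, whose variance $v/n$ is the usual benchmark.

When $g$ is unknown, one approach is to fit it and use the residuals (Hall and Marron 1990). Another is to cancel it by differencing neighbouring responses (Rice 1984, Gasser, Sroka and Jennen-Steinmetz 1986, Hall, Kay and Titterington 1990). Differences of a fixed order do not attain the benchmark (Dette, Munk and Wagner 1998). It can be attained by pooling a growing number of neighbours, as in Müller and Stadtmüller (1999) and Müller, Schick and Wefelmeyer (2003).

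Tong and Wang (2005) pooled $m$ lags through a linear regression and took its intercept $\hat\sigma^2$ as the estimator. Their main result is Theorem 2 in the manuscript version, whose numbering we follow. It assumes that $x_i=i/n$, $g''$ is bounded, $m\to\infty$ and $m/n\to0$. It states that the bias is $O(m^3/n^3)$, that

$$\mathrm{var}(\hat\sigma^2)=\frac vn+\frac{9\sigma^4}{4nm}+\frac{9mv}{112n^2}+o\Big(\frac1{nm}\Big)+o\Big(\frac m{n^2}\Big), \tag{2}$$

and that the mean squared error (MSE) is the right side of (2) plus $O(m^6/n^6)$.

Their proof of (2) inserts ten auxiliary estimates into a variance formula for quadratic forms, and obtains the constants after several cancellations. Tong, Ma and Wang (2013) reused some of these estimates to prove asymptotic normality, and took the same route to expand the variance of the estimator of Müller and Stadtmüller. Dai, Tong and Zhu (2017) carried the regression idea over to differences of higher order. We know of no proof of (2) shorter than the original.

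In this paper we prove the whole theorem by removing $v/n$ exactly, before making any approximation. The constants $9/4$ and $9/112$ then come from integrating the squares of two polynomials. The tools are classical, and Section 3 credits their earlier uses.

Section 2 states the results, and Section 3 compares the argument with earlier ones. Section 4 records what carries over to other designs, and Section 5 concludes. The two appendices contain the complete proofs, which use no outside result.

## 2. Main results

### 2·1. Motivation

Consider a statistic of the form

$$S=\sum_{i<j}a_{ij}(y_i-y_j)^2,\qquad a_{ij}=a_{ji},\quad a_{ii}=0,\quad \sum_{i,j}a_{ij}=1, \tag{3}$$

where the $a_{ij}$ are nonrandom and may be negative. The coefficient of $\epsilon_i^2$ in $S$ is the row sum $r_i=\sum_ja_{ij}$, so the squared errors contribute $v\sum_ir_i^2$ to the variance.

To reach the accuracy of (2) directly, one must expand $\sum_ir_i^2$ to second order. However, the $r_i$ sum to one, and therefore

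$$\sum_ir_i^2=\frac1n+\sum_i\Big(r_i-\frac1n\Big)^2 .$$

It is enough to find the leading term of the last sum. For an estimator built from lags, all rows away from the two ends have the same sum, so this is a calculation about the ends alone.

### 2·2. Methodology

Let $x_i=i/n$ and $2\le m<n$. For $1\le k\le m$, put

$$s_k=\frac1{2(n-k)}\sum_{i=1}^{n-k}(y_{i+k}-y_i)^2,\qquad d_k=\frac{k^2}{n^2},\qquad w_k=\frac{n-k}N,$$

where $N=\sum_{k=1}^m(n-k)$. The estimator $\hat\sigma^2$ of Tong and Wang is the value of $\alpha$ at the minimum of $\sum_kw_k(s_k-\alpha-\beta d_k)^2$.

Rescaling the regressor to $(k/m)^2$ does not change the intercept. With $\mu_j=\sum_kw_k(k/m)^j$, the normal equations thus give

$$\hat\sigma^2=\sum_{k=1}^mw_kb_ks_k,\qquad b_k=\frac{\mu_4-\mu_2(k/m)^2}{\mu_4-\mu_2^2}. \tag{4}$$

The denominator is positive because $m\ge2$. It is immediate from (4) that

$$\sum_kw_kb_k=1,\qquad \sum_kw_kb_kd_k=0. \tag{5}$$

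By (4) and the first equation in (5), $\hat\sigma^2$ has the form (3), with

$$a_{ij}=\frac{b_{|i-j|}}{2N}\quad\text{if }1\le|i-j|\le m,\qquad a_{ij}=0\quad\text{otherwise}. \tag{6}$$

The following identity holds for all statistics of this form.

**Theorem 1.** *Under model (1), with any fixed design and any $g$, let $S$ be as in (3). Put $u_i=r_i-1/n$ and $p_i=\sum_ja_{ij}(g_i-g_j)$. Then*

$$\mathrm{var}(S)=\frac vn+4\sigma^4\sum_{i<j}a_{ij}^2+\sum_{i=1}^n\mathrm{var}(u_i\epsilon^2+2p_i\epsilon). \tag{7}$$

As a check, take $g$ constant and $a_{ij}=1/\{n(n-1)\}$ for $i\ne j$. Then $S$ is the sample variance, and (7) gives its familiar variance $v/n+2\sigma^4/\{n(n-1)\}$.

### 2·3. Asymptotic results

**Theorem 2.** *Under model (1) with $x_i=i/n$, let $m\to\infty$ and $m/n\to0$, and put $\rho=1/m+m/n$. If $g$ has a bounded second derivative on $[0,1]$, then*

$$\mathrm{Bias}(\hat\sigma^2)=O\Big(\frac{m^3}{n^3}\Big), \tag{8}$$

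$$\mathrm{var}(\hat\sigma^2)=\frac vn+\frac{9\sigma^4}{4nm}+\frac{9mv}{112n^2}+O\Big(\frac{\rho^2}n\Big), \tag{9}$$

$$\mathrm{MSE}(\hat\sigma^2)=\frac vn+\frac{9\sigma^4}{4nm}+\frac{9mv}{112n^2}+O\Big(\frac{\rho^2}n\Big)+O\Big(\frac{m^6}{n^6}\Big). \tag{10}$$

*For (9) it suffices that $g$ be Lipschitz.*

Since $\rho\to0$, the remainder satisfies

$$\frac{\rho^2}n=\rho\Big(\frac1{nm}+\frac m{n^2}\Big)=o\Big(\frac1{nm}\Big)+o\Big(\frac m{n^2}\Big). \tag{11}$$

Theorem 2 therefore contains all three assertions of Tong and Wang, for the same range of bandwidths and the same error distributions.

### 2·4. The choice of the bandwidth

Suppose that $g''$ is bounded and $v>0$. As Tong and Wang observed, the sum of the second and third terms in (10) is smallest at $m=(28n\sigma^4/v)^{1/2}$. At the nearest integer we have $\rho=O(n^{-1/2})$, and (10) becomes

$$\mathrm{MSE}(\hat\sigma^2)=\frac vn+\frac9{28}(7\sigma^4v)^{1/2}n^{-3/2}+O(n^{-2}).$$

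This sharpens their remainder $o(n^{-3/2})$.

## 3. Comparisons with earlier proofs

Tong and Wang write $\hat\sigma^2=\mathbf y^T\mathbf D\mathbf y/\mathrm{tr}(\mathbf D)$ for a banded matrix $\mathbf D$. Table 1 shows what replaces each part of their argument. The polynomials $K$ and $Q$ are defined in Appendix 2.

Table 1: The steps of the two proofs.

| Step | Tong and Wang (2005) | This paper |
|---|---|---|
| Variance formula | Quoted from Dette et al. (1998) | Identity (7), proved directly |
| Weights | Six estimates, including a second-order expansion of $\sum b_k$ | One first-order approximation of $b_k$ |
| Constant $9/4$ | Difference of two trace expansions | $\int_0^1K^2$ |
| Constant $9/112$ | $1-103/112$, from expanding a trace and $N^2$ to second order | $\frac12\int_0^1Q^2$ |
| Effect of $g$ on the variance | Second-order Taylor expansions, with interior and end rows treated separately | One Lipschitz bound for all rows |
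| Bias | Expansion of the fitted slope in power sums | The two equations (5) |

Theorem 1 is a rearrangement of the standard variance formula for quadratic forms, and its proof uses the decomposition of Hoeffding (1948). The comparison of a weighted sum of squared differences with $n^{-1}\sum_i\epsilon_i^2$ is due to Müller et al. (2003), who made it to first order for random designs. For piecewise constant means, Hao, Niu and Xiao (2021) obtained exact variances in which $v/n$ is a separate summand. They mainly use circular differences, which have no end effect.

The closest calculation is in Appendix B of Tong et al. (2013). There the end correction is split off from $\mathbf D$ and written in terms of tail sums of the $b_k$, but it is only bounded. We centre that correction, which makes it uncorrelated with $n^{-1}\sum_i\epsilon_i^2$, and read the constant off its variance.

Kernel interpretations of difference-based estimators are discussed by Wang and Yu (2017). Our $K$ is twice the fourth-order minimum variance kernel of Gasser, Müller and Mammitzsch (1985), restricted to $[0,1]$. Our proof of the bias bound is a shortened form of the one by Tong and Wang.

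## 4. Extension to general domains

For design points in a normed space, Tong and Wang regress $(y_i-y_j)^2/2$ on $\|x_i-x_j\|^2$ over all pairs within a given distance. Suppose that this distance is nonrandom and that the selected pairs are not all equally far apart. The intercept is then a linear combination of the $(y_i-y_j)^2/2$ with coefficients summing to one, so it has the form (3) and Theorem 1 applies.

Its variance is consequently at least $v/n$. If also $E\epsilon^3=0$, the variance is at least $v/n+v\sum_iu_i^2$. When $E\epsilon^3=0$ and $v>0$, the benchmark can thus be attained asymptotically only if $n\sum_iu_i^2\to0$, that is, only if the observations receive nearly equal total weights.

## 5. Conclusion

The proof explains the three terms in (2). The first is the variance of the average squared error. The second comes from products of distinct errors. The third arises because observations near the ends belong to fewer pairs than the others, which makes the row sums unequal. Identity (7) holds for any fixed design, but we have evaluated its terms only for equally spaced points.

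## Appendix 1

### Proof of Theorem 1

Substituting $y_i=g_i+\epsilon_i$ in (3) and collecting terms gives

$$S=\sum_{i<j}a_{ij}(g_i-g_j)^2+\sum_i(r_i\epsilon_i^2+2p_i\epsilon_i)-2\sum_{i<j}a_{ij}\epsilon_i\epsilon_j .$$

The first sum is nonrandom. The terms of the second are independent. Each product $\epsilon_i\epsilon_j$ is uncorrelated with every other term, because at least one of its two centred factors does not occur in that term. Hence

$$\mathrm{var}(S)=\sum_i\mathrm{var}\Big\{\frac{\epsilon^2}n+(u_i\epsilon^2+2p_i\epsilon)\Big\}+4\sigma^4\sum_{i<j}a_{ij}^2 .$$

Expand each variance in the first sum. The terms $\epsilon^2/n$ contribute $v/n$ in total, and the cross terms add up to

$$\frac2n\,\mathrm{cov}\Big(\epsilon^2,\ \epsilon^2\sum_iu_i+2\epsilon\sum_ip_i\Big).$$

This vanishes: $\sum_iu_i=0$ because $\sum_ir_i=1$, and $\sum_ip_i=0$ because $a_{ij}=a_{ji}$. What remains is (7). $\square$

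## Appendix 2

### Proof of Theorem 2

Take $n$ so large that $2\le m\le n/2$. All $O$-terms below are uniform in $i$ and $k$. For a fixed polynomial $P$ and $1\le i\le m$, we use the Riemann sum approximation

$$\frac1m\sum_{k=i}^mP(k/m)=\int_{i/m}^1P(z)\,dz+O(1/m).$$

When $i=1$, the lower limit of the integral may be replaced by zero. Define

$$K(z)=\frac{9-15z^2}4,\qquad Q(z)=\int_z^1K=\frac{4-9z+5z^3}4 .$$

Integrating term by term,

$$\int_0^1K^2=\frac{81-90+45}{16}=\frac94,\qquad \int_0^1Q^2=\frac{16-36+27+10-18+25/7}{16}=\frac9{56}.$$

**Lemma 1.** *As $m\to\infty$ and $m/n\to0$,*

$$N=nm\{1+O(\rho)\},\qquad w_k=\frac{1+O(\rho)}m,\qquad b_k=K(k/m)+O(\rho).$$

*In particular, the $b_k$ are uniformly bounded.*

*Proof.* The first two statements follow from $n-k=n\{1+O(\rho)\}$. Riemann sums then give $\mu_2=1/3+O(\rho)$ and $\mu_4=1/5+O(\rho)$. Insert these in (4), noting that $(1/5-z^2/3)/(1/5-1/9)=K(z)$. $\square$

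#### 1. Proof of (8)

Since $g''$ is bounded on $[0,1]$, so is $g'$. Put $h_i=g'(x_i)^2/2$, and let $\bar h$ be the mean of $h_1,\dots,h_n$. By Taylor's theorem,

$$\tfrac12(g_{i+k}-g_i)^2=d_kh_i+O(k^3/n^3).$$

Omitting $k$ of $n$ bounded numbers changes their mean by $O(k/n)$. Averaging over $i\le n-k$ therefore gives

$$Es_k=\sigma^2+\bar hd_k+O(m^3/n^3).$$

Multiply by $w_kb_k$ and sum over $k$. By (5), the first two terms yield exactly $\sigma^2$. The remainder is still $O(m^3/n^3)$, since $\sum_kw_k|b_k|=O(1)$.

#### 2. Proof of (9)

Here we assume only that $g$ is Lipschitz. Theorem 1, applied to the weights (6), gives

$$\mathrm{var}(\hat\sigma^2)=\frac vn+4\sigma^4\sum_{i<j}a_{ij}^2+v\sum_iu_i^2+4\sum_i\{\sigma^2p_i^2+E(\epsilon^3)u_ip_i\}. \tag{12}$$

We treat the three sums in turn.

(a) There are $n-k$ pairs at lag $k$. By Lemma 1,

$$4\sum_{i<j}a_{ij}^2=\frac1N\sum_kw_kb_k^2=\frac1{nm}\Big\{\int_0^1K^2+O(\rho)\Big\}=\frac1{nm}\Big\{\frac94+O(\rho)\Big\}.$$

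(b) Let $T_i=\sum_{k=i}^mb_k$, with $T_i=0$ for $i>m$. Observation $i$ has no left partner at lags $k\ge i$, and no right partner at lags $k\ge n+1-i$. Thus

$$2Nr_i=2T_1-t_i,\qquad\text{where }t_i=T_i+T_{n+1-i}.$$

Subtracting the mean over $i$ gives $u_i=(\bar t-t_i)/(2N)$, where $\bar t$ is the mean of $t_1,\dots,t_n$.

By Lemma 1, $T_i=m\{Q(i/m)+O(\rho)\}$ for $i\le m$. In particular $\sum_i|t_i|=O(m^2)$, so that $n\bar t^{\,2}=O(m^4/n)=O(m^3\rho)$. Since $2m\le n$, at most one of $T_i$ and $T_{n+1-i}$ is nonzero. It follows that

$$\sum_iu_i^2=\frac{2\sum_{i=1}^mT_i^2-n\bar t^{\,2}}{4N^2}=\frac m{2n^2}\Big\{\int_0^1Q^2+O(\rho)\Big\}=\frac m{n^2}\Big\{\frac9{112}+O(\rho)\Big\}.$$

(c) Each $p_i$ has at most $2m$ nonzero terms. In each of them $a_{ij}=O\{1/(nm)\}$ and $g_i-g_j=O(m/n)$, so $p_i=O(m/n^2)$. From (b), $\sum_i|u_i|\le\sum_i|t_i|/N=O(m/n)$. Hence both $\sum_ip_i^2$ and $\sum_iu_ip_i$ are $O(m^2/n^3)$, which is $O(\rho^2/n)$.

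Substituting (a)–(c) in (12), and using the first equality in (11), proves (9).

#### 3. Proof of (10)

Add the square of (8) to (9). $\square$
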